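# Evolutionary Dynamics When the Game Sets the Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Roca, Cuesta and Sánchez, a fixed number of games is played between reproduction events. We ask what happens if selection occurs instead when the players have earned a given total payoff. Suppose that this quota gives the two pure populations different time scales. For weak enough selection and large populations, we prove that the efficient strategy then wins in the long run in every symmetric $2\times2$ game, even if it is strictly dominated. For arbitrary positive payoffs, we determine the Prisoner's Dilemmas in which payoff thresholds can make cooperation stable, or able to invade, in an infinite population. When rounds last at least $s$ games, the effect of a quota is at most of order $s^{-3/2}$ for payoffs of bounded ratio. This order is attained by Prisoner's Dilemmas with at least $(1-o(1))\sqrt s$ stable mixed states.

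---

Evolutionary game theory describes populations in which two processes alternate: individuals interact and collect payoffs, and selection turns those payoffs into offspring or imitators [1]. The classical round-robin description lets everybody meet everybody else before selection acts. Roca, Cuesta and Sánchez [2] replaced it by a fixed number $s$ of games between random pairs, so that $s$ is the ratio of the two time scales. They found that rapid selection can overturn the classical predictions. For $s=1$ only the off-diagonal payoffs count, and in their examples small $s$ works against cooperation [2,3]. Later studies of sampled partners and competitors [4] also take the size of the sample to be independent of the payoffs earned. Yet a group may well reproduce when it has gathered enough resources, or review its practices when a target has been met. It is therefore natural to ask which strategies evolve when the time scale is itself an outcome of the game.

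In this Letter we change only the moment of selection in the model of Ref. [2], and we show that this can make cooperation prevail in the one-shot Prisoner's Dilemma. Related effects are known in other settings. Adaptive time scales promote cooperation in simulations of spatial games [5]. Random matching can select the efficient equilibrium of a coordination game [6], testing strategies on small samples can sustain partial cooperation [7], and demographic noise can favor types that enlarge the population [8]. Here the population is well mixed and of constant size, reproduction is proportional to payoff, and the winner need not be a Nash equilibrium. The mechanism is the bias of an average whose sample size depends on the data. The sign of this bias is well understood for sample means [9]. In a game, however, it must compete with the payoff disadvantage of cooperators.

We use the frequency-dependent Moran process [10] for $N$ individuals, with payoff matrix
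$$\begin{pmatrix}a&b\\ c&d\end{pmatrix},\qquad a,b,c,d>0 .$$
Let $n$ individuals be of type 1, and put $x=n/N$, $y=1-x$. In each round, pairs of distinct individuals are drawn uniformly and independently, and play one after another. Game $k$ involves $\xi_k=0$, $1$ or $2$ players of type 1. Its total payoff is, respectively, $G_k=2d$, $b+c$ or $2a$, of which type 1 receives $H_k=0$, $b$ or $2a$. We write $K(k)$, $F(k)$ and $F_1(k)$ for the sums of $\xi$, $G$ and $H$ over the first $k$ games. When the round ends, one individual is chosen in proportion to its payoff, its offspring replaces a random individual, and all payoffs are reset.

The time scale is set by a *clock*, by which we mean a sequence of thresholds $\theta_k\in[0,\infty]$. The round lasts
$$\tau=\min\{k\ge1:\ F(k)\ge\theta_k\}\tag{1}$$
games, and we assume that $\tau$ is bounded. The thresholds may be random, in which case they are redrawn for every round from a fixed law, independently of the games. The model of Ref. [2] has $\theta_k=\infty$ for $k<s$ and $\theta_s=0$. Our main example is the *quota*, $\theta_k=\Theta>0$ for all $k$.

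The parent is of type 1 with probability $q=E[F_1(\tau)/F(\tau)]$, so the transition probabilities are $P_{n,n+1}=yq$ and $P_{n,n-1}=x(1-q)$. We say that type 1 is *favored* at a state $0<n<N$ if $R_n=P_{n,n+1}/P_{n,n-1}>1$. The fixation probabilities $\rho_1,\rho_2$ of a single mutant of each type satisfy [11]
$$\frac1{\rho_1}=1+\sum_{j=1}^{N-1}\prod_{n=1}^{j}\frac1{R_n},\qquad \frac{\rho_1}{\rho_2}=\prod_{n=1}^{N-1}R_n .\tag{2}$$
With rare symmetric mutations, $\rho_1/\rho_2$ is the ratio of the times spent in the two pure states, so it identifies the long-run winner. For $N\to\infty$ the $\xi_k$ become binomial, $q$ becomes a polynomial $q(x)$, and the dynamics is $\dot x=q(x)-x$.

Two exact formulas underlie our results. For the first, define
$$\phi(t)=\sum_{k\ge1}E\left[\frac{\mathbf 1\{\tau\ge k\}}{F(\tau)}\right]_{G_k=t},$$
where the subscript means that the total of game $k$ is replaced by $t$. Writing $F_1(\tau)=\sum_kH_k\mathbf 1\{\tau\ge k\}$ and conditioning on game $k$, we get $q=E[H\phi(G)]$. Likewise $1-q=E[(G-H)\phi(G)]$. Hence
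$$R_n=\frac{(n-1)\tilde a+(N-n)\tilde b}{n\tilde c+(N-n-1)\tilde d},\tag{3}$$
with state-dependent effective payoffs
$$\tilde a=a\phi(2a),\quad \tilde b=b\phi(b+c),\quad \tilde c=c\phi(b+c),\quad \tilde d=d\phi(2d).$$
For every clock, $t\phi(t)$ is nondecreasing. Indeed, the event $\tau\ge k$ does not depend on $G_k=t$. On that event, raising $t$ cannot lengthen the round, so it cannot increase $F(\tau)-t$, and therefore it cannot decrease $t/F(\tau)$.

The second formula isolates the effect of timing. Let the smallest payoff be $\mu$ and the largest $(1+\epsilon)\mu$. Weak selection, $\epsilon\ll1$, is obtained from any game by adding a large constant to all payoffs. Let $r=E[K(\tau)/(2\tau)]$ be the mean fraction of places in a round taken by type 1. Every place earns between $\mu$ and $(1+\epsilon)\mu$, so $q$ is within a factor $1+\epsilon$ of $r$, and $1-q$ is within the same factor of $1-r$. Writing $r=x+xyg$, we obtain
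$$R_n\ge\frac1{(1+\epsilon)^2}\,\frac{1+gy}{1-gx}.\tag{4}$$

For $N\to\infty$ and given thresholds, a complete round with a specified type in each place has probability $x^Ky^{2\tau-K}$. The logarithmic derivative of this probability is $(K-2\tau x)/(xy)$. Differentiating $E[1/\tau]$, as is standard in sequential analysis [12], gives
$$g(x)=\tfrac12V'(x),\qquad V(x)=E[1/\tau].\tag{5}$$
Thus $\dot x=\frac12xyV'(x)+O(\epsilon)$: the mean rate of selection $V$ acts as a fitness landscape. A type that helps to end rounds early is overrepresented in short rounds, where it has fewer competitors. With a fixed number of games this landscape is flat.

We can now state our three results. In all of them $s$ is a positive integer.

**I.** *Let $a>d$ and $\epsilon\le1/[20s(s+1)]$. There is an $N_0$, depending only on $s$, such that for every quota $2sd<\Theta\le2sa$ and every $N\ge N_0$,*
$$\frac{\rho_1}{\rho_2}\ge\exp\left[\frac{N}{200\,s(s+1)}\right].\tag{6}$$

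**II.** *Let $c>a>d>b$, so that the game is a Prisoner's Dilemma in which type 1 cooperates.*

*(a) Suppose that the thresholds are independent, with distribution functions $h_k$ such that $h_k(F)/F$ is nonincreasing for $F>0$. Then defection is favored at every state, for every $N$.*

*(b) For $N\to\infty$, some clock makes $x=1$ linearly stable if and only if $2a>b+c$, and the quota $\Theta=2a$ then does so. Some clock makes $x=0$ linearly unstable if and only if $b+c>2d$.*

*(c) Suppose that $2a>b+c>2d$, and put*
$$\lambda=\frac{\min\{2a-b-c,\ b+c-2d\}}{2a-2d},\qquad \epsilon_0=\frac{\lambda}{8s(s+1)} .$$
*If $\epsilon\le\epsilon_0$ and the quota is drawn uniformly from $(2sd,2sa]$, then for every $N\ge3$ cooperation is favored at every state, and $\rho_1\ge\epsilon_0/(1+\epsilon_0)$.*

**III.** *Let $\bar q=E[H]/E[G]$ be the round-robin value of $q$, and let $M=\max\{2a,b+c,2d\}$.*

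*(a) For every game, population size, state and fixed quota,*
$$|q-\bar q|\le\tfrac14(M/\Theta)^{3/2}.\tag{7}$$

*(b) Put $\delta=s^{-1/2}$ and $\gamma=s^{-3/2}/20$. Consider the Prisoner's Dilemma $a=1+\delta$, $b=1-\gamma$, $c=1+\delta+\gamma$, $d=1$, with quota $2s$, in an infinite population. As $s\to\infty$, uniformly on compact subsets of $0<x<1$,*
$$s^{3/2}\,\frac{q(x)-x}{xy}=\sum_{l=1}^\infty e^{-\pi^2l^2xy}\cos\frac{2\pi ls}{1+\delta x}-\frac1{20}+o(1).\tag{8}$$
*The exponent in (7) is therefore optimal, and the dynamics has at least $(1-o(1))\sqrt s$ asymptotically stable interior equilibria.*

Let us begin with result I. The condition on the quota says that a pure population of type 1 completes a round within $s$ games, while one of type 2 does not. Apart from the bound on $\epsilon$, nothing is assumed about $b$ and $c$. The long-run winner is thus read from the main diagonal of the payoff matrix, whereas for $s=1$ in Ref. [2] it is read from the other diagonal.

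To prove it, note that $s\epsilon\le1$ implies
$$F(s-1)\le2s\mu<\Theta\le2s(1+\epsilon)\mu\le F(s+1).$$
Every round therefore lasts $s$ or $s+1$ games. Take first $N\to\infty$, and let $A(x)$ be the probability that $F(s)\ge\Theta$. Then $A(0)=0$, $A(1)=1$, and Eq. (5) gives
$$g(x)=\frac{A'(x)}{2s(s+1)}.$$

The function $A$ need not be monotone, so we need two bounds on its derivative. First, $|A'|\le2s$. This holds because $A$ is affine in the probability of type 1 at each of the $2s$ places, with slope in $[-1,1]$. In particular $|g|\le1/(s+1)$. Second, the Cauchy–Schwarz inequality gives
$$|A'|=\frac{|\mathrm{Cov}(\mathbf 1\{F(s)\ge\Theta\},K(s))|}{xy}\le\sqrt{\frac{s}{2xy}} .$$
For $s\ge2$ it follows that $\int_0^1|A'|\,dx\le\pi\sqrt{s/2}\le\pi s/2$. For $s=1$ we have $A=x^2$ or $A=1-y^2$, so the integral equals 1 and is again at most $\pi s/2$.

Now use $|\ln(1+z)-z|\le z^2/[2(1-|z|)]$ for $|z|<1$, together with $x^2+y^2\le1$, to get
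$$\ln\frac{1+gy}{1-gx}\ge g-\frac{g^2}{2(1-|g|)}\ge g-\frac{|g|}{2s}.$$
Since $\int_0^1A'\,dx=1$, integration yields
$$\int_0^1\ln\frac{1+gy}{1-gx}\,dx\ge\frac{1-\pi/4}{2s(s+1)}>\frac{0.107}{s(s+1)}.\tag{9}$$

For finite $N$, put $\eta=1/(N-1)$. The values $\xi=2,1,0$ have probabilities $x^2-\eta xy$, $2xy(1+\eta)$ and $y^2-\eta xy$. Hence $r-x$ is a polynomial in $x$ and $\eta$ that vanishes at $x=0$ and $x=1$. So $g$ is also a polynomial, and it converges uniformly on $[0,1]$ as $\eta\to0$. This polynomial is determined by the set of sequences $(\xi_1,\dots,\xi_s)$ that reach the quota, and for given $s$ there are finitely many such sets. Equations (2), (4) and (9) then give
$$\frac1N\ln\frac{\rho_1}{\rho_2}\ge\frac{0.107}{s(s+1)}-2\epsilon-o(1)$$
as $N\to\infty$, with an error bound that depends only on $s$ and $N$. Since $2\epsilon\le0.1/[s(s+1)]$, this proves (6).

We turn to the Prisoner's Dilemma and result II. Part (a) covers every clock that ignores payoffs, because such a clock can be realized with constant $h_k$. It also covers clocks whose chance of firing grows at most in proportion to the accumulated payoff. With independent thresholds,
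$$\phi(t)=\sum_k\sum_{j\ge k}E\Bigg[\frac{h_j(F(j))}{F(j)}\prod_{i<j}\big(1-h_i(F(i))\big)\Bigg]_{G_k=t},$$
and under the hypothesis of (a) every factor is nonincreasing in $t$. So $\phi$ is nonincreasing. It follows that $\tilde a<\tilde c$ if $2a>b+c$, and that $\tilde b<\tilde d$ if $b+c>2d$.

In the opposite cases the same inequalities hold for *every* clock, because $t\phi(t)$ is nondecreasing and $b<c$:
$$\begin{aligned}2a\le b+c&\ \Longrightarrow\ 2\tilde a\le(b+c)\phi(b+c)<2\tilde c,\\ b+c\le2d&\ \Longrightarrow\ 2\tilde b<(b+c)\phi(b+c)\le2\tilde d.\end{aligned}\tag{10}$$
As $\tilde b<\tilde c$ always, Eq. (3) gives $R_n<1$, which is (a).

For (b), the limit $N\to\infty$ gives $q=2x(x\tilde a+y\tilde b)$ and $1-q=2y(x\tilde c+y\tilde d)$. At $x=1$ we thus have $2\tilde a=1$ and $q'(1)=2\tilde c$. At $x=0$ we have $2\tilde d=1$ and $q'(0)=2\tilde b$. The two conditions are therefore necessary by (10).

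If $2a>b+c$, take $\Theta=2a$. Among cooperators a round consists of one game. If that game contains a defector, a second game is needed. Hence $\phi(b+c)=1/(2a+b+c)$ at $x=1$, and
$$q'(1)=\frac{2c}{2a+b+c}<1 .$$
The familiar textbook condition $2a>b+c$ is thus exactly what is needed for a quota to protect cooperation.

If $b+c>2d$, take $\theta_k=b+c+2d(k-1)$ for $k<L$, and $\theta_L=0$. Among defectors a round lasts $L$ games, but it ends as soon as a cooperator plays. Hence
$$q'(0)=\sum_{k=0}^{L-1}\frac{2b}{b+c+2dk},$$
which exceeds 1 for large $L$. This proves (b).

In (c), rounds again last $s$ or $s+1$ games. Put $U_k=(G_k-2d)/(2a-2d)$. Given the games, the round is short with probability $U=(U_1+\dots+U_s)/s$. Averaging over game $s+1$, we find
$$r-x=E\left[U\left(\frac{K(s)}{2s}-\frac{K(s+1)}{2s+2}\right)\right]=\frac{\mathrm{Cov}(U_1,\xi_1)}{2s(s+1)} .$$
The variable $U_1-\lambda\xi_1$ is a nondecreasing function of $\xi_1$, so the covariance is at least $\lambda\,\mathrm{Var}\,\xi_1$. For $N\ge3$ we have $\mathrm{Var}\,\xi_1=2xy(N-2)/(N-1)\ge xy$. Therefore $g\ge4\epsilon_0$. Since $(1+gy)/(1-gx)\ge1+g$ and $\epsilon_0\le1/32$, Eq. (4) gives
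$$R_n\ge\frac{1+4\epsilon_0}{(1+\epsilon_0)^2}\ge1+\epsilon_0 .$$
Summing the geometric series in (2) completes the proof of II. A single cooperator thus takes over with a probability that stays bounded away from zero as the population grows.

Cooperation can also dominate with a fixed quota and payoffs that differ by a factor of two. Take $a=41$, $b=19$, $c=42$, $d=20$ and $\Theta=82$. A round ends after one game if two cooperators meet. Otherwise it ends after two, unless all four players defect, in which case it ends after three. Listing these cases for $N\to\infty$ gives
$$q=x^2+\tfrac{202}{143}x^3y+\tfrac{117}{61}x^2y^2+\tfrac{76}{101}xy^3+\tfrac{41}{81}x^2y^4+\tfrac{38}{141}xy^5 .$$
With $z=x/y$, and with the coefficients rounded to four decimals,
$$\frac{q-x}{xy^5}=0.4126z^4+0.7432z^3+0.0011z^2-0.0708z+0.0220 .$$
This exceeds $0.7z^3-0.08z+0.02$, whose minimum for $z\ge0$ is above $0.009$. Every mixed initial state therefore evolves to full cooperation. By II(a), in the same game every fixed number of games per round favors defection at all states.

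Finally, let us consider slow selection and result III. With a fixed number $s$ of games, $q-\bar q$ is the bias of a ratio of sample means, generically of order $1/s$. Meketon and Heidelberger [13] found, in the context of regenerative simulation, that stopping when the denominator reaches a level $\Theta$ cancels this term. For a fixed and sufficiently regular distribution, the remaining bias is $O(\Theta^{-2})$. We use the same cancellation. Result III shows that the rate that holds uniformly over games is different.

The process $Z(k)=F_1(k)-\bar qF(k)$ is a random walk with zero mean. Wald's identities for a bounded stopping time [12] give
$$E[Z(\tau)]=0,\qquad E[Z(\tau)^2]=E[\tau]\,E[(H-\bar qG)^2],\qquad E[F(\tau)]=E[\tau]\,E[G].$$
Under the law of one game reweighted by $G$, the variable $H/G\in[0,1]$ has mean $\bar q$ and variance at most $1/4$. Hence $E[(H-\bar qG)^2]\le M\,E[G]/4$. Since $\Theta\le F(\tau)<\Theta+M$, we obtain
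$$E[Z(\tau)^2]\le M(\Theta+M)/4 .\tag{11}$$
For any constant $C$,
$$q-\bar q=E\left[Z(\tau)\left(\frac1{F(\tau)}-C\right)\right].\tag{12}$$
Take $C$ midway between $1/(\Theta+M)$ and $1/\Theta$. The factor in parentheses is then at most $M/[2\Theta(\Theta+M)]$ in absolute value, and (11) gives (7).

For the games of III(b) we have $G=2+\delta\xi$ and $\bar q=x-\gamma xy/(1+\delta x)$, which accounts for the term $-1/20$ in (8). Put $\nu=s/(1+\delta x)$ and $m=\lfloor\nu\rfloor$. By compactness, it suffices to prove (8) along sequences $s\to\infty$ on which $x$ converges to an interior point and $\nu-m$ converges to some $\vartheta\in[0,1]$. We keep the letters $x,y$ for the limits.

By the central limit theorem, $X_s=\delta[K(m)-2mx]$ converges in law to a centered Gaussian $X$ of variance $2xy$. Therefore
$$W_s=\frac{F(m)-2s}{2}=(m-\nu)(1+\delta x)+\frac{X_s}{2}$$
converges, jointly with $X_s$, to $W=X/2-\vartheta$. Every game yields at least 2, so $|\tau-m|\le|W_s|+1$, which is bounded in probability.

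Half the overshoot, $D=[F(\tau)-2s]/2$, lies in $[0,1+\delta)$. It differs from $W_s+(\tau-m)$ by at most $\delta|\tau-m|$. Since $\tau-m$ is an integer and $W$ is almost surely not one, $D-\{W_s\}\to0$ in probability, where braces denote the fractional part.

Next, $Z(m)-[K(m)-2mx]$ is a sum of $m\le s$ independent centered terms of size $O(\delta)$, so its variance is bounded. Also $Z(\tau)-Z(m)=O(|\tau-m|)$. It follows that $(\delta Z(\tau),D)$ converges in law to $(X,\{W\})$.

By (11), $\delta Z(\tau)$ is bounded in mean square, so we may pass to the limit in expectations. Equation (12) with $C=1/(2s)$ gives
$$s^{3/2}(q-\bar q)=-E\left[\delta Z(\tau)\,D\,\frac{s}{F(\tau)}\right]\longrightarrow-\tfrac12E\big[X\{W\}\big].$$
We now insert the boundedly convergent series $\{W\}=\frac12-\sum_{l\ge1}\sin(2\pi lW)/(\pi l)$ and the Gaussian integral
$$E[X\sin(2\pi lW)]=2\pi l\,xy\,e^{-\pi^2l^2xy}\cos(2\pi l\vartheta).$$
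This proves (8).

When $\nu$ is an integer, the series in (8) is at least $e^{-\pi^2/4}>0.08>1/20$. As $\Theta/M=s/(1+\delta)$, this shows that the exponent in (7) cannot be improved. When $\nu$ is a half-integer, the series alternates with decreasing terms and its sum is negative. On any fixed interval of length $\ell$ inside $(0,1)$, $\nu$ decreases monotonically by $(1+o(1))\ell\sqrt s$. The polynomial $q(x)-x$ therefore changes from positive to negative at least $(1-o(1))\ell\sqrt s$ times, and each change is a stable equilibrium. Letting $\ell\to1$ completes the proof of III. By contrast, round-robin dynamics allows at most one isolated interior equilibrium in a $2\times2$ game.

One may wonder whether these effects require that only the players of the current round can reproduce. Following Ref. [2], let us give everybody a background fitness, of total $2\beta\mu$, shared equally and not counted toward the quota. Equation (4) then holds with
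$$r=E\left[\frac{K(\tau)+2\beta x}{2\tau+2\beta}\right],$$
and Eq. (5) holds with $V=E[1/(\tau+\beta)]$. In the proof of I, this only multiplies $g$ by a positive constant not exceeding one. Result I thus holds for every $\beta\ge0$, with $s(s+1)$ replaced by $(s+\beta)(s+\beta+1)$ and with $N_0$ depending also on $\beta$.

The mechanism is also present with more than two strategies. The differentiation that led to (5) gives
$$r_i-x_i=\tfrac12x_i\Big(\partial_iV-\sum_jx_j\partial_jV\Big),$$
so $V$ never decreases along the flow $\dot x_i=r_i-x_i$. For a positive payoff matrix $(a_{ij})$, the computation in II(b) shows that the quota $2a_{ii}$ makes strategy $i$ linearly stable whenever $2a_{ii}>a_{ij}+a_{ji}$ for all $j\ne i$.

In summary, the ratio of time scales does not by itself determine the outcome of evolution, because it also matters how the moment of selection is set. Under weak selection, rounds of $s$ or $s+1$ games ended by a quota can select the efficient strategy even when every fixed number of games selects against it. The clock must be sensitive enough, as II(a) shows, and under weak selection the useful windows of quotas are narrow. For strong selection we have exact criteria for stability and invasion, together with an example of dominance, but we have not classified all the games in which cooperation can dominate. Models of social or cultural change in which revisions follow the completion of a target should therefore specify what triggers selection as well as how often it occurs.

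---

[1] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[2] C. P. Roca, J. A. Cuesta, and A. Sánchez, Phys. Rev. Lett. **97**, 158701 (2006).

[3] C. P. Roca, J. A. Cuesta, and A. Sánchez, arXiv:q-bio/0512045; Phys. Life Rev. **6**, 208 (2009).

[4] B. Woelfing and A. Traulsen, J. Theor. Biol. **257**, 689 (2009); C. Hilbe, Bull. Math. Biol. **73**, 2068 (2011); C. Hauert and J. Miękisz, Phys. Rev. E **98**, 052301 (2018).

[5] Z. Rong, Z.-X. Wu, and W.-X. Wang, Phys. Rev. E **82**, 026101 (2010); see also Z.-X. Wu, Z. Rong, and P. Holme, Phys. Rev. E **80**, 036106 (2009).

[6] A. J. Robson and F. Vega-Redondo, J. Econ. Theory **70**, 65 (1996).

[7] S. Arigapudi, Y. Heller, and I. Milchtaich, J. Econ. Theory **197**, 105174 (2021).

[8] B. Houchmandzadeh and M. Vallade, BMC Evol. Biol. **12**, 61 (2012); G. W. A. Constable, T. Rogers, A. J. McKane, and C. E. Tarnita, Proc. Natl. Acad. Sci. USA **113**, E4745 (2016).

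[9] N. Starr and M. B. Woodroofe, Proc. Natl. Acad. Sci. USA **61**, 1215 (1968); J. Shin, A. Ramdas, and A. Rinaldo, arXiv:1905.11397.

[10] M. A. Nowak, A. Sasaki, C. Taylor, and D. Fudenberg, Nature **428**, 646 (2004).

[11] S. Karlin and H. M. Taylor, *A First Course in Stochastic Processes*, 2nd ed. (Academic Press, 1975).

[12] D. Siegmund, *Sequential Analysis* (Springer, 1985); A. Gut, *Stopped Random Walks*, 2nd ed. (Springer, 2009).

[13] M. S. Meketon and P. Heidelberger, Manage. Sci. **28**, 173 (1982); see also P. W. Glynn and P. Heidelberger, Oper. Res. **38**, 801 (1990).
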